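# Exact Spectra of Banded Gaussian Gram and Hermitian Matrices with Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper solves two random band matrix models at every fixed bandwidth $L$, in the limit of infinite length. The entries are independent real ($\beta=1$) or complex ($\beta=2$) Gaussians with a flat variance profile inside the band. For banded Gram matrices we determine the limiting spectrum. In the complex case this gives closed forms for the capacity and the linear estimation error of equal-power Rayleigh channels with any number of taps, including Wyner's cellular array with one user per cell and equal gains. For the GOE and GUE band matrices we compute the density of states and all Lyapunov exponents at every real energy. The localization length, defined as the inverse of the smallest nonnegative exponent, has spectral average exactly $\beta L(L+1)/2$. We also obtain its large-$L$ profile, with the sharp constant, after averaging over any fixed window of rescaled energies.

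## I. Introduction and Basic Assumptions

The capacity of a linear channel with matrix $H$, and the errors of its linear estimators, are spectral averages of the Gram matrix $S=H^*H$. Two routes lead to such averages. The asymptotic route is accurate when every row of $H$ contains many random entries. The exact route starts from the joint eigenvalue density. Elkhalil, Kammoun, Al-Naffouri and Alouini [1] followed the second to compute inverse moments of one-sided correlated Gram matrices, and used them to expand the error of the linear minimum mean square error (LMMSE) estimator.

Neither route is open when $H$ is a long band matrix, as for a rapidly fading multipath channel or Wyner's cellular array [2], [3]. The rows stay short, and no eigenvalue density is available. Dyson [4] and Narula [5] solved the case of two diagonals. For three or more Rayleigh diagonals we know of bounds and limiting regimes [3], [6], but of no exact formula.

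The same difficulty arises for Hermitian band matrices, where the central quantity is the localization length. Simulations [7] and a nonrigorous field theory [8] predict that it is proportional to $L^2(1-x^2/4)$ at rescaled energy $x$. Rigorous work on this and related ensembles concerns the power of $L$. Schenker [9] gave a polynomial upper bound and Drogin [10] reached the power two, which matches the delocalization theorems of [11], [12]. Exact results exist for tridiagonal matrices [13], [14], for a chiral block model at zero energy [15], for special inhomogeneous block ensembles [16], and for continuum white-noise operators [17], [18]. To our knowledge, neither the density of states nor the Lyapunov spectrum of the Gaussian band matrix has been computed for any $L\ge2$.

In this paper we treat both problems for all $L\ge1$. Let $\mathbb F=\mathbb R$ if $\beta=1$ and $\mathbb F=\mathbb C$ if $\beta=2$. A random variable in $\mathbb F$ has *shape* $a>0$ if its density is proportional to $|h|^{2a-\beta}e^{-|h|^2}$. Shape $\beta/2$ is Gaussian and is called *standard*.

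- **Gram model.** $H$ is $(N+L)\times N$ with independent entries. The entry $H_{ij}$ is standard for $0<i-j<L$, has shape $a$ for $i-j\in\{0,L\}$, and is zero otherwise. The limiting eigenvalue distribution of $S=H^*H$ as $N\to\infty$ is $\mu$.
- **Hermitian model.** $X=X^*$ is indexed by $\mathbb Z$, with independent entries up to symmetry. The entry $X_{ij}$ is real $\mathcal N(0,1)$ for $i=j$, standard for $0<|i-j|<L$, of shape $a$ for $|i-j|=L$, and zero otherwise. The limiting eigenvalue distribution of its restriction $X_N$ to $\{1,\dots,N\}$ is $\nu$.

Both limits exist by the ergodic theorem. The second model is the limit of $(S-bI)/\sqrt b$ when the main diagonal of $H$ is given a shape $b\to\infty$, so it describes a channel with a dominant direct path. The Gaussian models correspond to $a=\beta/2$. We keep $a$ free because the answers are derivatives in $a$.

The method is to find explicit invariant laws for the recursions that eliminate the sites one after another. Our changes of variables come from numerical linear algebra: the Cholesky LR step, and bulge chasing with its conserved shifts [19]. Invariant laws of scalar Toda-type lattices were derived from measure-preserving maps in [20]. Differentiation in the shape comes from the tridiagonal theory [13], [14], to which the case $L=1$ of Theorem 3 belongs.

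Section II states the exact formulas, Section III applies them to fading channels, and Section IV concludes. Proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Frobenius norm. $\Delta_j$ is the leading principal minor of order $j$, with $\Delta_0=1$. The digamma and Hurwitz zeta functions are $\psi$ and $\zeta(s,a)$, and logarithms are natural. The letter $U$ denotes an $L\times L$ upper triangular matrix with independent entries, of shape $a$ on the diagonal and standard above it. Its law is written $e^{-\|D\|^2}\omega(dD)$, and $U_1,U_2,\dots$ are independent copies.

## II. Exact Closed-Form Expressions

For $A$ positive definite and $O$ Haar orthogonal ($\beta=1$) or unitary ($\beta=2$), both $L\times L$, set
$$
p(A)=\det(A)^{-a}\prod_{j<L}\Delta_j(A)^{-\beta/2},\qquad
\Phi(t)=\mathbb E\prod_{j<L}\Delta_j\big(O\operatorname{diag}(t)O^*\big)^{-\beta/2}.
$$
Up to a power of $\prod t_i$, the function $\Phi$ is Harish-Chandra's basic spherical function. We recall two classical facts about it.

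**Lemma 1** ([21]; [22, Prop. 7.15]). *For $\beta=2$,*
$$
\Phi(t)=\prod_{i<j}\frac{\log t_i-\log t_j}{t_i-t_j}.\tag{1}
$$
*For $\beta=1,2$ there is $c=c(L)$ such that, whenever $t_1\ge\dots\ge t_L\ge1$,*
$$
\Phi(t)\le c\,(1+\log t_1)^c\prod_i t_i^{-\beta(L-i)/2}.\tag{2}
$$

We also need an elementary integral. Let $h\in\mathbb F^j$ have independent entries, the last of shape $a$ and the others standard. Completing the square gives, for a $j\times j$ matrix $A>0$,
$$
\mathbb E\,e^{-h^*(A-I)h}=\Delta_{j-1}(A)^{a-\beta/2}\Delta_j(A)^{-a}.\tag{3}
$$
Applying this to each column of $U$ gives
$$
\int e^{-\operatorname{Tr}(ADD^*)}\,\omega(dD)=p(A).\tag{4}
$$

### A. Banded Gram Matrices

The measure $\mu$ is determined by its Shannon transform $C(\rho)=\int\log(1+\rho x)\,\mu(dx)$. Its computation rests on the following invariant law, which is Narula's when $L=a=1$.

**Proposition 1.** *Fix $z>0$. For $D$ upper triangular, write $zI+DD^*=GG^*$ with $G$ lower triangular with positive diagonal, and put $D'=U(G^*)^{-1}$ with an independent $U$. The finite measure*
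$$
p(zI+D^*D)\,e^{-z\|D\|^2}\,\omega(dD)\tag{5}
$$
*is invariant for the Markov chain $D\mapsto D'$.*

*Proof:* See Appendix A.

Introduce the Tricomi function and its double Wronskians, with $\tau_0=1$:
$$
F(a,\rho)=\frac1{\Gamma(a)}\int_0^\infty\frac{t^{a-1}e^{-t/\rho}}{(1+t)^a}\,dt,\qquad
\tau_L=\det\big[\partial_a^i(\rho\partial_\rho)^jF\big]_{i,j=0}^{L-1}.
$$

**Theorem 1.** *In the Gram model, for $\beta=1,2$ and all $L\ge1$, $a>0$, $\rho>0$,*
$$
C(\rho)=-\frac1L\,\partial_a\log\mathbb E\,e^{-\rho\|U_1U_2\|^2}.\tag{6}
$$
*For $\beta=2$,*
$$
C(\rho)=\log\rho-\frac1L\,\partial_a\log\tau_L,\qquad
\int\frac{\mu(dx)}{1+\rho x}=\frac{\tau_{L-1}\tau_{L+1}}{L\,\tau_L^2}.\tag{7}
$$

*Proof:* See Appendix A.

### B. Hermitian Band Matrices

Fix $E\in\mathbb R$. Describe a solution of $X\phi=E\phi$ at the cut after site $n$ by
$$
w_j=\phi_{n+j},\qquad v_j=\sum_{i\le n}X_{n+j,i}\phi_i,\qquad 1\le j\le L.
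$$
Moving the cut by one site uses the fresh entries $h_0=X_{n+1,n+1}$ and $h=(X_{n+1+j,n+1})_{j=1}^L$. The new state is given by
$$
\tilde w_j=w_{j+1},\qquad \tilde v_j=v_{j+1}+h_jw_1,\qquad v_1+h_0w_1+h^*\tilde w=Ew_1.\tag{8}
$$
Here $v_{L+1}=0$, and the last equation determines $w_{L+1}$.

This defines i.i.d. transfer matrices $T$ on $\mathbb F^{2L}$, equal to the usual ones up to a stationary change of basis. They preserve the form $v^*w-w^*v$, and $\log\|T^{\pm1}\|$ is integrable. Their Lyapunov exponents are therefore $\pm\gamma_j(E)$, with $\gamma_1\ge\dots\ge\gamma_L\ge0$. The *localization length* is $1/\gamma_L(E)$.

Put $Z_0=1$ and, for $1\le k\le L$,
$$
\begin{aligned}
Z_k(a,E)=\int_{s_1>\dots>s_k>0}&\Phi(1+s_1,\dots,1+s_k,1,\dots,1)\prod_{i<j}\frac{(s_i-s_j)^\beta}{(s_i+s_j+s_is_j)^{\beta/2}}\\
&\times\prod_i\frac{s_i^{\beta(L-k)/2}\,e^{-E^2/(2+s_i)}}{(1+s_i)^a\sqrt{s_i(2+s_i)}}\,ds.
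\end{aligned}\tag{9}
$$
Each pair factor is at most $s_i^{\beta/2}$. By (2), the integrand is thus bounded by a constant times
$$
\prod_i(1+s_i)^{-a/2}\big(s_i(2+s_i)\big)^{-1/2}.\tag{10}
$$
Hence $Z_k$ is finite, positive and real analytic in $(a,E)$.

To follow $k$ solutions at once, take $w,v\in\mathbb F^{L\times k}$ with rows $w_j,v_j$. Let $\mathcal M_k$ be the set of triples $(w,v,\Theta)$ such that $\binom wv$ has rank $k$, $\Theta$ is Hermitian, and $\Theta+v^*w=EI_k$. Consider the normalized chain
$$
\binom{w'}{v'}=T\binom wv(I+w_1^*w_1)^{-1/2},\qquad \Theta'=EI-v'^*w'.\tag{11}
$$

**Proposition 2.** *For $1\le k\le L$, the measure*
$$
p(I+ww^*)\,e^{-\|v\|^2-\|\Theta\|^2/2}\,\delta(\Theta+v^*w-EI)\,dw\,dv\,d\Theta\tag{12}
$$
*on $\mathcal M_k$ is finite and invariant for (11). Under its normalization $\mathbb P_k$, the eigenvalues of $w^*w$ have density proportional to the integrand of (9).*

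*Proof:* See Appendix B.

**Theorem 2.** *In the Hermitian model, for $\beta=1,2$ and all $a>0$, $E\in\mathbb R$, $1\le k\le L$,*
$$
\gamma_1(E)+\dots+\gamma_k(E)=-\frac1{2L}\,\partial_a\log Z_k(a,E).\tag{13}
$$

*Proof:* See Appendix B.

**Remark 1.** For $\beta=2$, formula (1) and the substitution $1+s_i=e^{\theta_i}$ make the integrand elementary:
$$
Z_k=\int_{\theta_1>\dots>\theta_k>0}\prod_{i<j}(\theta_i-\theta_j)\frac{\sinh\frac{\theta_i-\theta_j}2}{\sinh\frac{\theta_i+\theta_j}2}\prod_i\frac{\theta_i^{L-k}\,e^{(1-a)\theta_i-E^2/(1+e^{\theta_i})}}{\sqrt{e^{2\theta_i}-1}}\,d\theta .
$$

We next relate the smallest exponent to the density of states. In blocks of size $L$, the matrix $X$ is tridiagonal, with GOE or GUE diagonal blocks $V_n$ and subdiagonal blocks $U_n$. Define
$$
\Sigma_0=0,\qquad \Sigma_n(z)=U_n\big(V_n-zI-\Sigma_{n-1}(z)\big)^{-1}U_n^*.\tag{14}
$$
The inverse in (14) is the last diagonal block of $(X_{nL}-zI)^{-1}$. Define also
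$$
\eta(a,E)=\frac{e^{-E^2/2}}{\sqrt{2\pi}}\,\frac{Z_{L-1}(a,E)}{Z_L(a,E)}.
$$

**Proposition 3.** *For $\operatorname{Im}z>0$,*
$$
m(z):=\lim_{n\to\infty}\mathbb E\operatorname{Tr}\Sigma_n(z)=\int\frac{\eta(a,E)}{E-z}\,dE,\qquad \int\eta(a,E)\,dE=\mathbb E\|U\|^2 .
$$
*Moreover, $m$ extends continuously to $\mathbb R$, where $\operatorname{Re}m=\frac12\partial_E\log Z_L$.*

*Proof:* See Appendix C.

Theorem 2 and Proposition 3 lead to our main result.

**Theorem 3.** *In the Hermitian model, for $\beta=1,2$ and all $L\ge1$, $a>0$, the measure $\nu$ has the real analytic density*
$$
\nu(E)=\frac1L\,\partial_a\eta(a,E)=2\gamma_L(E)\,\eta(a,E).\tag{15}
$$
*In particular, for the Gaussian band matrix ($a=\beta/2$),*
$$
\boxed{\ \int_{\mathbb R}\frac{\nu(E)}{\gamma_L(E)}\,dE=\frac{\beta L(L+1)}2\ }\tag{16}
$$

*Proof:* See Appendix D.

### C. Asymptotic Localization Length

As $L\to\infty$, the measure $\nu$ rescaled by $\sqrt{\beta L}$ tends to the semicircle law [23]. The exact formulas turn this global statement into one about the localization length.

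**Corollary 1.** *For $\beta=1,2$, $a=\beta/2$ and every bounded continuous $f$,*
$$
\lim_{L\to\infty}\frac1{L^2}\int f\Big(\frac E{\sqrt{\beta L}}\Big)\frac{\nu(E)}{\gamma_L(E)}\,dE
=\int_{-2}^2f(x)\,\frac{2\beta}3\Big(1-\frac{x^2}4\Big)\frac{\sqrt{4-x^2}}{2\pi}\,dx .
$$

*Proof:* See Appendix D.

Thus the predicted law holds on average over every fixed window of rescaled energies, with constant $2\beta/3$. We do not prove the asymptotic law at a single energy.

### D. Numerical Examples

Take $\beta=2$, $a=1$ and $E=0$. The integrals with $k=1$ are derivatives of a beta function. For $k=L=2$, integration at fixed $\theta_1+\theta_2$ gives $Z_2(a,0)=\frac\pi2\big(\sum_{j\ge0}(-1)^j/(j+a)\big)^2$. The following values are evaluations of (13), (15) and (16).

| $L$ | Exponents at $E=0$ | $\nu(0)$ | $1/\gamma_L(0)$ | Mean localization length |
|---|---|---|---|---|
| 1 | $\frac12\log2$ | 0.176 | 2.89 | 2 |
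| 2 | $\frac{\pi^2}{48\log2}\pm\frac{\log2}4$ | 0.142 | 8.11 | 6 |

Corollary 1 suggests a ratio of $4/3$ between the last two columns. At $L=2$ the ratio is already $1.35$.

## III. Applications of the Exact Spectra

Let $\beta=2$ and $y=\sqrt\rho\,Hx+e$, where $x$ and $e$ are independent white Gaussian vectors and the receiver knows $H$. For $a=1$ this is a channel with $L+1$ equal-power Rayleigh taps, drawn independently for each symbol. Its ergodic capacity per symbol is $C(\rho)$, and its LMMSE error per symbol is $\operatorname{mmse}(\rho)=\int(1+\rho x)^{-1}\mu(dx)$. Both are given at every signal-to-noise ratio (SNR) by (7).

The case $L=2$, $a=1$ is Wyner's linear array with Rayleigh fading, one user per cell, and equal gains to the three nearest base stations. Other values of $a$ give the intercell links a gamma-distributed power with shape and mean $a$.

In [1] the LMMSE error at high SNR is expanded in inverse moments. The next result shows that banded channels behave differently. Write $L=2q+\epsilon$ with $\epsilon\in\{0,1\}$, and let
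$$
\mathcal D_L(a)=\det\big[\zeta(2+\epsilon+i+j,a)\big]_{i,j=0}^{q-1},\qquad \mathcal D_1=1 .
$$

**Theorem 4.** *In the Gram model with $\beta=2$, fix $L$ and $a$. As $\rho\to\infty$,*
$$
C(\rho)=\log\rho+\psi(a)-\frac1L\,\partial_a\log\mathcal D_L(a)+o(1),
$$
*and there is $c=c(L,a)>0$ such that*
$$
\operatorname{mmse}(\rho)\sim\begin{cases}c\,\rho^{-1}\log^2\rho,&L\text{ even},\\ c/\log^2\rho,&L\text{ odd}.\end{cases}
$$
*For $r>0$, the inverse moment $\int x^{-r}\mu(dx)$ is finite if and only if $L$ is even and $r<1$.*

*Proof:* See Appendix E.

For the Rayleigh Wyner array above, this gives
$$
C(\rho)-\log\rho\ \longrightarrow\ \frac{\zeta(3)}{\zeta(2)}+\psi(1)\approx0.154\ \text{nats}.
$$
The dependence on parity is a rigorous counterpart of the even–odd effect found for chiral quantum wires in [24].

## IV. Conclusion

We determined the limiting spectra of two Gaussian band models at every bandwidth, and the whole Lyapunov spectrum of the Hermitian one. The consequences include an exact mean localization length and closed forms for capacity and estimation error. The proofs use the flat variance profile in an essential way. Unequal Rayleigh gains, several users per cell, and the fixed-energy form of Corollary 1 are not covered.

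## Appendix A: Proofs of Proposition 1 and Theorem 1

**Proposition 1.** Put $A=DD^*$, $\hat A=G^*G-zI$ and $g_j=G_{jj}$. The map $A\mapsto\hat A$ is a diffeomorphism of the positive definite cone, and it preserves eigenvalues. Let $\mathcal R$ be the image of $\omega$ under $D\mapsto DD^*$, and let $\nabla_j$ denote the trailing principal minor of order $j$. The Jacobians of the two Cholesky factorizations give
$$
\mathcal R(dA)\propto\det(A)^{a-1}\prod_{j<L}\nabla_j(A)^{-\beta/2}\,dA,\qquad
d\hat A=\prod_jg_j^{\beta(2j-1-L)}\,dA .
$$

Let $\Pi_j$ project on the first $j$ coordinates. We compute $\det(A+z\Pi_j)$ in two ways.

- The Schur complement of the leading block is $G_2G_2^*-zI$, where $G_2$ is the trailing block of $G$. Its determinant is $\det(G_2^*G_2-zI)=\nabla_{L-j}(\hat A)$.
- The Schur complement of the trailing block is $zI+D_1D_1^*$, where $D_1$ is the leading block of $D$. Its determinant is $\Delta_j(zI+D^*D)$.

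Therefore
$$
\Delta_j(zI+A)\,\nabla_{L-j}(\hat A)=\nabla_{L-j}(A)\,\Delta_j(zI+D^*D).
$$
Since $\Delta_j(zI+A)=g_1^2\cdots g_j^2$, it follows that
$$
\mathcal R(d\hat A)=J\,p(zI+D^*D)\,\mathcal R(dA),\qquad J=\prod_jg_j^{2a+\beta(j-1)}.
$$
The substitution $U=D'G^*$ shows that, given $D$, the density of $D'$ with respect to $\omega$ is $Je^{-\operatorname{Tr}(G^*GD'^*D')}$. One step thus sends (5) to the measure with density
$$
\int e^{-z\operatorname{Tr}\hat A-\operatorname{Tr}((zI+\hat A)D'^*D')}\,\mathcal R(d\hat A)=e^{-z\|D'\|^2}p(zI+D'^*D'),
$$
where we used (4). ∎

**Theorem 1.** Let $z=\rho^{-1/2}$ and $N=nL$. In $\mathcal K=\begin{pmatrix}zI&H\\-H^*&zI\end{pmatrix}$, interleave the row and column indices of $H$ in blocks of size $L$. Then $\mathcal K$ is block tridiagonal, with diagonal blocks $zI$, subdiagonal blocks $U_j$ and superdiagonal blocks $-U_j^*$. Block elimination gives
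$$
\det(I+\rho S)=\prod_{j=0}^{2n}\det(I+D_jD_j^*/z),
$$
where $D_j$ is the chain of Proposition 1 started at $D_0=0$.

A different start adds $D_0D_0^*$ to the first block of $\mathcal K$. The first block of $\mathcal K^{-1}$ lies between $0$ and $I/z$, so the product changes by a factor between $1$ and $\det(I+D_0D_0^*/z)$. We may therefore start from the stationary law. Since $|\det D'|^2=|\det U|^2/\det(zI+DD^*)$,
$$
C(\rho)=\frac2L\,\mathbb E\log\det(I+DD^*/z)=\frac2L\Big(L\psi(a)-\mathbb E\log|\det(\sqrt z D)|^2\Big).
$$
By (4), $\sqrt zD$ is distributed as $U_1$ when the law of $(U_1,U_2)$ is tilted by $e^{-\rho\|U_1U_2\|^2}$. Reflection in the antidiagonal shows that $|\det U_1|$ and $|\det U_2|$ have the same tilted law. The $a$-derivative of the log-density of $U$ is $\log|\det U|^2-L\psi(a)$. This proves (6).

Now let $\beta=2$. Diagonal phases can be removed without changing $\|U_1U_2\|$, so take the diagonals positive. Put $W=(U_1U_2)^*(U_1U_2)$.

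Suppose first that the $j$th diagonal entries have shape $L+1-j$ instead of $a$. Two QR decompositions show that $W$ is then the Gram matrix of a product of two square complex Gaussian matrices. Its law is unitarily invariant. By [25], its eigenvalue density is proportional to
$$
\prod_{i<j}(x_j-x_i)\,\det\big[(-x\partial_x)^{j-1}\kappa(x_i)\big],\qquad \kappa(x)=2K_0(2\sqrt x).
$$
Changing all shapes to $a$ multiplies the law by a constant times $\det(W)^{a-1}\prod_{j<L}\Delta_j(W)^{-1}$. By (1), this replaces the Vandermonde factor by $\det[x_i^{a-1}(\log x_i)^{j-1}]$. Integration by parts gives
$$
\int_0^\infty x^{a-1}e^{-\rho x}(-x\partial_x)^j\kappa(x)\,dx=\Gamma(a)^2\rho^{-a}(\rho\partial_\rho)^jF(a,\rho),
$$
and the integral equals $\Gamma(a)^2a^j$ at $\rho=0$. Andréief's identity now yields
$$
\mathbb E\,e^{-\rho\|U_1U_2\|^2}=\rho^{-La}\,\tau_L\Big/\prod_{j<L}j! .
$$
This proves the first formula in (7). The second follows from $\int(1+\rho x)^{-1}d\mu=1-\rho C'(\rho)$ and the Desnanot–Jacobi identity $\partial_a\,\rho\partial_\rho\log\tau_L=\tau_{L-1}\tau_{L+1}/\tau_L^2$. ∎

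## Appendix B: Proofs of Proposition 2 and Theorem 2

**Proposition 2.** *Step 1: the measure.* Put $Y=\Theta+v^*w\in\mathbb F^{k\times k}$. A matrix orthogonal to the range of the differential of $Y$ is skew-Hermitian and is annihilated by both $w$ and $v$. So $Y$ is a submersion wherever $\binom wv$ has rank $k$. The delta function in (12) thus defines a smooth positive density on $\mathcal M_k$.

The manifold $\mathcal M_k$ is the frame bundle over the connected analytic manifold $\mathcal G_k$ of $k$-planes that are isotropic for $v^*w-w^*v$. The condition $\operatorname{rank}w<k$ defines a proper analytic subset of $\mathcal G_k$, hence a null set.

*Step 2: a change of variables.* Drop the constraint $Y=EI$ for now. Put $r=(1+\|w_1\|^2)^{-1/2}$, $R=(I+w_1^*w_1)^{-1/2}$ and
$$
Q=\begin{pmatrix}R&-rw_1^*\\ rw_1&r\end{pmatrix},\qquad
M=\begin{pmatrix}\Theta&v_1^*\\ v_1&h_0\end{pmatrix}.
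$$
The matrix $Q$ is unitary, $w_1R=rw_1$, and $\det R=r$. Let $B$ be the $L\times(k+1)$ matrix with rows $(v_{j+1},h_j)$. Define new variables by
$$
Q^*MQ=\begin{pmatrix}\Theta'&u^*\\ u&c_0\end{pmatrix},\qquad BQ=(v',c),\qquad w_j'=w_{j+1}R\quad(j<L),
$$
and determine $w_L'$ from $u+c^*w'=0$.

The last row of $BQ$ gives $c_L=rh_L$ and $v_L'=c_Lw_1$. Hence $w_1$, then $Q$, then all the old variables can be recovered from the new ones. The map
$$
(w,v,\Theta,h_0,h)\longmapsto(w',v',\Theta',c_0,c)\tag{17}
$$
is therefore a diffeomorphism from $\{h_L\ne0\}$ onto $\{c_L\ne0\}$.

Its Jacobian is computed in stages. The maps of $M$ and of the first $L-1$ rows of $B$ are isometries. The rows $w_2,\dots,w_L$ contribute $r^{\beta(L-1)}$. The map $(w_1,h_L)\mapsto(v_L',c_L)$ contributes $r^\beta|c_L|^{\beta k}$, and $u\mapsto w_L'$ contributes $|c_L|^{-\beta k}$. The total is $r^{\beta L}$.

*Step 3: a conserved quantity.* Put $\tilde w=w'R^{-1}$. By the definitions,
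$$
\binom{Y}{v_1+h_0w_1+h^*\tilde w}R=MQ\binom I0+B^*w'=Q\binom{Y'}0=\binom I{w_1}RY'.
$$
Thus $Y'=R^{-1}YR$ and $v_1+h_0w_1+h^*\tilde w=w_1Y$. Also $v_j'=(v_{j+1}+h_jw_1)R$. On $\{Y=EI\}$, the map (17) is therefore exactly the step (11). Conjugation by $R$ has determinant one on $\mathbb F^{k\times k}$, so $\delta(Y'-EI)=\delta(Y-EI)$.

*Step 4: the weights.* The quantity $\frac12\|M\|^2+\|B\|^2$ is preserved, and $u=-c^*w'$. Hence
$$
\|v\|^2+\tfrac12\|\Theta\|^2+\tfrac12h_0^2+\|h\|^2=\|v'\|^2+\tfrac12\|\Theta'\|^2+\tfrac12c_0^2+c^*(I+w'w'^*)c .
$$
Let $d_j=\Delta_j(I+ww^*)=\det(I+\sum_{i\le j}w_i^*w_i)$, and define $d_j'$ likewise. Then
$$
d_1=r^{-2},\qquad d_j'=d_{j+1}/d_1\quad(0\le j<L).\tag{18}
$$
Consequently
$$
p(I+ww^*)\,|h_L|^{2a-\beta}\,r^{-\beta L}=|c_L|^{2a-\beta}\,(d'_{L-1})^{-a}\prod_{j<L-1}(d_j')^{-\beta/2}.
$$
Now integrate out $c_0$ and $c$, keeping the normalizing constant of the law of $(h_0,h)$. By (3), this produces the factor $(d'_{L-1})^{a-\beta/2}(d_L')^{-a}$. The resulting weight is $p(I+w'w'^*)$, which proves invariance.

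*Step 5: the marginal.* Integrating (12) over $v$ and $\Theta$ gives a constant times $p(I+ww^*)$ times the density of the Gaussian matrix $Y$ at $EI$. By unitary invariance, take $w^*w=\operatorname{diag}(s)$. Then $Y_{ij}=\Theta_{ij}+\sqrt{s_j}\,g_{ij}$ with independent standard $g_{ij}$. Up to constants, each diagonal entry contributes
$$
s_i^{-(\beta-1)/2}(2+s_i)^{-1/2}e^{-E^2/(2+s_i)},
$$
and each pair $(Y_{ij},Y_{ji})$ contributes $(s_i+s_j+s_is_j)^{-\beta/2}$.

The singular value decomposition of $w$ has Jacobian $\prod_{i<j}(s_i-s_j)^\beta\prod_is_i^{\beta(L-k+1)/2-1}$. Averaging $p(I+ww^*)$ over the singular vectors gives $\Phi\cdot\prod_i(1+s_i)^{-a}$. The product of these factors is the integrand of (9), which is integrable by (10). ∎

**Theorem 2.** Put $\Lambda_k=\gamma_1+\dots+\gamma_k$. We first record the following fact.

(∗) *If a random plane has an absolutely continuous law on $\mathcal G_k$ and is independent of the transfer matrices, its volume grows almost surely at the rate $\Lambda_k$.*

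Indeed, let $\mathcal V\subset\bigwedge^k\mathbb F^{2L}$ be the span of the isotropic planes. It is invariant. By the Cartan decomposition, a matrix preserving the form attains its largest $k$-volume expansion on an isotropic plane. The top exponent on $\mathcal V$ is thus $\Lambda_k$. By Oseledets' theorem, the vectors that grow more slowly form a proper subspace of $\mathcal V$. That subspace meets $\mathcal G_k$ in a proper analytic subset, which is null. This proves (∗).

Start (11) from $\mathbb P_k$. After $n$ steps, the log-volume of the unnormalized frame equals that of the normalized frame plus $\frac12\sum_{j<n}\log d_1^{(j)}$. The normalized frame is stationary, so its log-volume is tight. By (10), $\log d_1\le\log d_L$ is integrable. Fact (∗) and the mean ergodic theorem give $\mathbb E_k\log d_1=2\Lambda_k$.

By (18), $d_L^{(0)}=\prod_{j<L}d_1^{(j)}$. Hence
$$
2L\Lambda_k=\mathbb E_k\sum_i\log(1+s_i)=-\partial_a\log Z_k .\qquad∎
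$$

## Appendix C: Proof of Proposition 3

*Step 1: real energies.* Take $k=L$. Over $L$ steps, (8) becomes $v+(V_n-EI)w+U_n^*\tilde w=0$ and $\tilde v=U_nw$. So the Hermitian matrix $\Sigma=-vw^{-1}$ follows (14) at $z=E$, and its law under $\mathbb P_L$ is invariant.

Because of $V_n$, all transition laws of (14) are equivalent to Lebesgue measure. A Markov chain with mutually equivalent transition laws and an invariant probability converges to it from every starting point (Doob's theorem [26]). Hence $\Sigma_n(E)\to\Sigma$ in law.

We have $\operatorname{Tr}\Sigma=\operatorname{Tr}[(\Theta-EI)(w^*w)^{-1}]$. Given $w$, the density of $\Theta$ is proportional to $\exp(-\frac12\|\Theta\|^2-\|(\Theta-EI)w^{-1}\|^2)$. Thus $\operatorname{Tr}\Sigma$ is conditionally Gaussian, with mean and variance
$$
\alpha=-E\sum_i\frac1{2+s_i},\qquad \sigma^2=\sum_i\frac1{s_i(2+s_i)}.
$$
For $\xi>0$ put $m_\xi(E)=(\mathbb E_Le^{i\xi\operatorname{Tr}\Sigma}-1)/(i\xi)$. Then
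$$
m_\xi(E)=\mathbb E_L\Big[\frac{e^{i\xi\alpha}-1}{i\xi}\,e^{-\xi^2\sigma^2/2}\Big]+\frac i\xi\,\mathbb E_L\big[1-e^{-\xi^2\sigma^2/2}\big].
$$
As $\xi\downarrow0$, the first term tends to $\mathbb E_L\alpha=\frac12\partial_E\log Z_L$.

For the second term, (10) gives $\mathbb P_L(s_{L-1}<t)=O(t)$ when $L\ge2$. The summands of $\sigma^2$ with $i<L$ therefore contribute $O(\xi\log(1/\xi))$. As $s_L\to0$, the pair factors involving $s_L$ tend to $\prod_{i<L}s_i^{\beta/2}$, which is exactly the extra factor in the integrand of $Z_{L-1}$. By dominated convergence, the density of $s_L$ is asymptotic at zero to $(2s)^{-1/2}e^{-E^2/2}Z_{L-1}/Z_L$, and it is $O(s^{-1/2})$ everywhere. Since
$$
\int_0^\infty\big(1-e^{-\xi^2/(4s)}\big)\frac{ds}{\sqrt{2s}}=\xi\sqrt{\pi/2},
$$
we obtain
$$
\lim_{\xi\downarrow0}m_\xi(E)=g(E):=\tfrac12\partial_E\log Z_L+i\pi\eta(a,E).\tag{19}
$$

*Step 2: the upper half-plane.* For $\operatorname{Im}z>0$ we have $\operatorname{Im}\operatorname{Tr}\Sigma_n(z)\ge0$. So $e^{i\xi\operatorname{Tr}\Sigma_n(z)}$ is bounded and analytic, and is the Poisson integral of its boundary values. By Step 1,
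$$
m_\xi(z)=\lim_n\frac{\mathbb Ee^{i\xi\operatorname{Tr}\Sigma_n(z)}-1}{i\xi}
$$
exists. It is analytic, has nonnegative imaginary part, and has boundary values $m_\xi(E)$.

Since $|\operatorname{Tr}\Sigma_n(z)|\le\|U_n\|^2/\operatorname{Im}z$, the quotient above differs from $\mathbb E\operatorname{Tr}\Sigma_n(z)$ by $O(\xi)$, uniformly in $n$. Hence $m(z)$ exists and equals $\lim_{\xi\downarrow0}m_\xi(z)$.

The functions $1/(m_\xi+i)$ are bounded by one. By (19) and dominated convergence, $1/(m+i)$ is the Poisson integral of the continuous function $1/(g+i)$. Therefore $m$ extends continuously to $\mathbb R$ with values $g$.

Finally, $\mathbb E\operatorname{Tr}\Sigma_n$ is the Stieltjes transform of a positive measure of mass $\mathbb E\|U\|^2$, whose second moment is bounded in $n$. So $m$ is the Stieltjes transform of a measure of the same mass. By Stieltjes inversion, its density is $\eta$. ∎

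## Appendix D: Proofs of Theorem 3 and Corollary 1

**Theorem 3.** We first verify the Thouless formula in this setting. Propagate the frame $(w,v)=(I,0)$ through $n$ blocks without normalization. Then
$$
|\det(X_{nL}-EI)|=|\det w^{(n)}|\prod_{j\le n}|\det U_j| .
$$
The volume of the frame is $|\det w^{(n)}|\det(I+\Sigma_n^2)^{1/2}$. The sequence $\Sigma_n(E)$ is tight and $\Sigma_1(E)$ has a density, so (∗) applies. It shows that $(nL)^{-1}\log|\det(X_{nL}-EI)|$ tends in probability to $\Lambda_L(E)+\psi(a)/2$.

The empirical eigenvalue distributions converge almost surely to $\nu$, with bounded second moments. Their logarithmic potentials thus converge in $L^1_{\rm loc}$. Writing $\nu_a$ for $\nu$, Theorem 2 gives, for almost every $E$,
$$
\int\log|E-x|\,\nu_a(dx)=-\frac1{2L}\partial_a\log Z_L(a,E)+\frac{\psi(a)}2.\tag{20}
$$

Gamma variables can be coupled additively in their shape. The Hoffman–Wielandt inequality then bounds the quadratic Wasserstein distance:
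$$
W_2(\nu_a,\nu_{a'})^2\le2|a-a'|.\tag{21}
$$
For $0<a'<a$, consider the finite signed measure
$$
\lambda=\big(\eta(a,E)-\eta(a',E)\big)\,dE-L\int_{a'}^a\nu_b\,db .
$$
Integrate (20) in the shape and differentiate in $E$. The boundary real part of the Stieltjes transform of $L\int_{a'}^a\nu_b\,db$ is then, as a distribution, $\frac12\partial_E\log\big(Z_L(a,E)/Z_L(a',E)\big)$. By Proposition 3, the first part of $\lambda$ has the same boundary real part.

So the Hilbert transform of $\lambda$ vanishes. On the Fourier side it is a nonzero multiple of $\operatorname{sgn}(\xi)\hat\lambda(\xi)$, whence
$$
\lambda=0.\tag{22}
$$
By (21) we may differentiate (22) in $a$, which gives $\nu_a=L^{-1}\partial_a\eta\,dE$. By Theorem 2, $\partial_a\log\eta=2L(\Lambda_L-\Lambda_{L-1})=2L\gamma_L$. This proves (15).

The analytic function $\gamma_L$ is not identically zero, because $\nu$ is a probability. Its zeros are thus isolated, and
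$$
\int\frac{\nu(E)}{\gamma_L(E)}\,dE=2\int\eta\,dE=2\,\mathbb E\|U\|^2=2aL+\frac{\beta L(L-1)}2 .
$$
Setting $a=\beta/2$ gives (16). ∎

**Corollary 1.** Write $\eta_{L,a}$ and $\nu_{L,a}$ for the two measures. Average over $U_n$ in Proposition 3. The Stieltjes transform of $\eta_{L,a}$ is then the limit, along $N=nL$, of
$$
\sum_{j=1}^L\Big(a+\frac{\beta(j-1)}2\Big)\,\mathbb E\big[(X_N-zI)^{-1}\big]_{N-L+j,\,N-L+j}.
$$
Deleting the two outermost diagonals leaves the model with parameters $(L-1,\beta/2)$. The deleted part is independent of the rest, and the mean of its square is at most $2aI$. By the resolvent identity, each expectation above changes by at most $\sqrt{2a}/(\operatorname{Im}z)^2$.

Hence $\eta_{L,a}\to\eta_{L-1,\beta/2}$ weakly as $a\downarrow0$, the limit being zero when $L=1$. Summing (22) over bandwidths gives the exact identity
$$
\eta_{L,\beta/2}=\sum_{l=1}^Ll\int_0^{\beta/2}\nu_{l,b}\,db .
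$$
By [23] and (21), $\nu_{l,b}$ rescaled by $\sqrt{\beta l}$ tends to the semicircle law, uniformly in $0<b\le\beta/2$. Since $\nu/\gamma_L=2\eta$, the quantity in the corollary is a Riemann sum with limit
$$
\beta\int_0^1\!\!\int f(x)\frac{\sqrt{(4t-x^2)_+}}{2\pi}\,dx\,dt=\frac\beta{12\pi}\int_{-2}^2f(x)(4-x^2)^{3/2}\,dx .\qquad∎
$$

## Appendix E: Proof of Theorem 4

Put $y=\log\rho$ and let $(a)_k$ be the rising factorial. The convergent expansion [27, Eq. 13.2.9] reads
$$
\Gamma(a)F=\sum_{k\ge0}\frac{(a)_k}{k!^2}\,e^{-ky}\big(y+2\psi(k+1)-\psi(a+k)\big).
$$
Each $k$ contributes two separated terms, whose factors in $a$ are $(a)_k$ and $(a)_k\psi(a+k)$. By Cauchy–Binet, $\Gamma(a)^L\tau_L$ is a sum over sets of $L$ terms of a Wronskian in $a$ times a Wronskian in $y$.

The dominant set consists of both terms for every $k<q$, together with the first term for $k=q$ when $\epsilon=1$. Its Wronskian in $y$ is asymptotic to a nonzero constant times $y^\epsilon e^{-q(q-1+\epsilon)y}$.

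The difference $(a)_k\psi(a+k)-(a)_k\psi(a)$ is a polynomial of degree less than $k$. So the Wronskian in $a$ equals, up to sign, that of
$$
1,\ a,\ \dots,\ a^{q+\epsilon-1},\quad \psi,\ a\psi,\ \dots,\ a^{q-1}\psi .
$$
Since $\psi^{(j)}(a)/j!=(-1)^{j+1}\zeta(j+1,a)$ for $j\ge1$, Taylor expansion shows that this is a nonzero constant times $\mathcal D_L(a)$. The determinant $\mathcal D_L(a)$ is positive, being a moment determinant of a positive measure with infinite support. Thus, with $c_L\ne0$ independent of $a$,
$$
\tau_L=c_L\,\Gamma(a)^{-L}\rho^{-q(q-1+\epsilon)}(\log\rho)^\epsilon\big(\mathcal D_L(a)+o(1)\big).
$$
This holds locally uniformly for $\operatorname{Re}a>0$, so it can be differentiated in $a$. Substitution in (7) gives both asymptotic formulas.

For $0<r<1$,
$$
\int x^{-r}\mu(dx)=\frac{\sin\pi r}\pi\int_0^\infty\rho^{r-1}\operatorname{mmse}(\rho)\,d\rho,
$$
which is finite exactly when $L$ is even. Finally, $\int x^{-1}\mu(dx)=\lim_{\rho\to\infty}\rho\operatorname{mmse}(\rho)=\infty$ for every $L$, so the inverse moments of order $r\ge1$ are infinite. ∎
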